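# An Elementary Proof of the Saddle Point Theorem for Concave–Convex Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(x,p)$ be a concave–convex Hamiltonian on $R^n\times R^n$, possibly nondifferentiable, which is finite and strictly concave–convex near a minimax saddle point. Rockafellar proved that the stable and unstable sets of the associated system meet only at that point, and that each is locally the graph of a homeomorphism. We give a short proof that involves no variational problem and no duality theory. The system is altered outside a small ball so that it becomes a bounded perturbation of a linear saddle, while $x\cdot p$ continues to increase along solutions. Brouwer's theorem then supplies bounded solutions. One estimate shows that these converge and that, for small initial states, they never leave the ball. Optimality over infinite intervals follows as a consequence.

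## 1. Introduction

Consider a proper, lower semicontinuous, convex Lagrangian $L$ on $R^n\times R^n$ and its Hamiltonian

$$H(x,p)=\sup\{p\cdot v-L(x,v)\mid v\in R^n\},\tag{1}$$

an extended-real-valued function concave in $x$ and convex in $p$. We write $(w,v)\in\partial H(x,p)$ when

$$H(x,p')\ge H(x,p)+(p'-p)\cdot v\qquad\text{for all } p'\in R^n,\tag{2}$$

$$H(x',p)\le H(x,p)+(x'-x)\cdot w\qquad\text{for all } x'\in R^n.\tag{3}$$

Our subject is the system

$$(-\dot p(t),\dot x(t))\in\partial H(x(t),p(t))\qquad\text{a.e.}\tag{4}$$

All arcs, including the solutions $z=(x,p)$ of (4), are understood to be locally absolutely continuous.

Rockafellar (Ref. 1) described these solutions near a saddle point $(\bar x,\bar p)$ of $H$ around which $H$ is strictly concave–convex. Replacing $L(x,v)$ by $L(\bar x+x,v)-L(\bar x,0)-\bar p\cdot v$ moves the saddle point to the origin and merely translates the solutions. His hypothesis then reads as follows, and we assume it throughout.

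**(A)** The function $H$ is concave–convex on $R^n\times R^n$, with $H(0,0)=0$ and $(0,0)\in\partial H(0,0)$. On some open, convex neighborhood $U\times V$ of the origin, it is finite, strictly concave in $x$, and strictly convex in $p$.

Call a solution of (4) over $[0,+\infty)$ *stable* if it tends to the origin as $t\to+\infty$. Let $K_+$ be the set of values $z(0)$ of stable solutions. Define $K_-$ in the same way from the solutions over $(-\infty,0]$ that tend to the origin as $t\to-\infty$. The main theorem of Ref. 1 is the following.

**Theorem 1.1.** Under (A), one has $K_+\cap K_-=\{(0,0)\}$. Moreover, the origin has arbitrarily small open neighborhoods $U_+\times V_+$ and $U_-\times V_-$ for which the sets $N_\pm=K_\pm\cap(U_\pm\times V_\pm)$ have these properties:

(a) $N_\pm$ is the graph of a homeomorphism from $U_\pm$ onto $V_\pm$.

(b) Each point of $N_+$ is the value $z(0)$ of exactly one stable solution, and this solution never leaves $N_+$. Any other solution over $[0,+\infty)$ with the same value at $0$ has $x(t)\cdot p(t)\to+\infty$, and so is unbounded. The same holds for $N_-$ over $(-\infty,0]$, with limits taken as $t\to-\infty$ and with $x(t)\cdot p(t)\to-\infty$ for the other solutions.

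The assertion about the other solutions is a small addition to Ref. 1. Its purpose is explained at the end of this section.

The proof in Ref. 1 first extends $H$ from a neighborhood of the origin to a globally strictly concave–convex function with finite Lagrangians. It then applies the existence and duality theory for problems of Bolza (Ref. 2) on bounded intervals and passes to the limit in a pair of conjugate value functions. The homeomorphisms emerge as gradients of the limits. Later work treats discounted problems (Ref. 3), Hilbert spaces by variational methods (Ref. 4), and the duality of the value functions without strictness (Ref. 5).

We work directly with the differential inclusion. The outside results needed for Theorem 1.1 are Brouwer's theorem in $R^n$, the Arzelà–Ascoli theorem, existence and continuous dependence for smooth differential equations, and two textbook facts about convex functions stated in Section 3.

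Several ingredients are borrowed. The monotonicity in Proposition 2.1 is due to Rockafellar (Ref. 6), and we reprove it. The use of $x\cdot p$ as a Lyapunov function is familiar from Cass and Shell (Ref. 7); see Ref. 8, Section 2.7, for a recent account. Indefinite Lyapunov functions have also been combined with topological arguments to find bounded solutions of differential equations (Ref. 9). The crossing-time argument in Proposition 3.1 is of Barbalat's type, as is the corrected proof of Corollary 2.1 appended to a reprint of Ref. 1. Proposition 3.2 joins the Lyapunov–Perron formula (Ref. 10) to the usual smooth approximation of a multifunction (Ref. 11). The continuity argument in Section 4 is a variant of Minty's device for monotone mappings. What appears to be new is the truncation (11), which lets these elementary tools replace the variational theory.

The extremal properties of $K_\pm$ now come after Theorem 1.1 and play no part in its proof. Let

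$$M(p,w)=\sup\{w\cdot x+H(x,p)\mid x\in R^n\}\tag{5}$$

be the dual Lagrangian. By (A), both $L$ and $M$ are nonnegative. Put

$$f_+(a)=\inf_{x(0)=a}\int_0^{+\infty}L(x,\dot x)\,dt,\qquad g_+(b)=\inf_{p(0)=b}\int_0^{+\infty}M(p,\dot p)\,dt,\tag{6}$$

and define $f_-$ and $g_-$ by integrating over $(-\infty,0]$ instead. The next statement combines Theorems 1.2 and 1.3 of Ref. 1.

**Theorem 1.2.** Let $H$ be given by (1) and satisfy (A), and let $U_\pm,V_\pm$ be the neighborhoods constructed for Theorem 1.1. If $(x,p)$ is a stable solution starting at $(a,b)$, then the infima in (6) are finite and are attained by $x$ and $p$, and

$$-b\in\partial f_+(a),\qquad -a\in\partial g_+(b).$$

If $a\in U_+$, then $x$ is the only minimizing arc and $-b=\nabla f_+(a)$. If $b\in V_+$, then $p$ is the only minimizing arc and $-a=\nabla g_+(b)$. The corresponding assertions hold over $(-\infty,0]$ for $K_-,U_-,V_-$, with $b\in\partial f_-(a)$ and $a\in\partial g_-(b)$.

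An example shows how the uniqueness in Theorem 1.1(b) has to be understood. Take $n=1$ and

$$L(x,v)=\tfrac13|v|^3+\tfrac23|x|^{3/2},\qquad H(x,p)=\tfrac23\big(|p|^{3/2}-|x|^{3/2}\big).$$

Then (A) holds, yet both $x=p=0$ and $x=p=t^2/4$ solve (4) over $[0,+\infty)$ and start at the origin. Uniqueness among *all* solutions is therefore false. Convergence to the origin is left implicit in part (b) as printed in Ref. 1, but it is explicit in Corollary 4.3 of that paper, where the uniqueness is established. Our version of (b) contains that uniqueness and also describes every competing solution.

Section 2 compares pairs of solutions, and Section 3 constructs the stable ones. Both theorems are proved in Section 4.

## 2. Monotonicity and Uniqueness

Two changes of variables preserve (A) and will be used to avoid repetition.

- *Exchange.* If $(x,p)$ solves (4), then $(p,x)$ solves the system for $\tilde H(p,x)=-H(x,p)$, and conversely.
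- *Reversal.* If $(x(t),p(t))$ solves (4), then $(x(-t),-p(-t))$ solves the system for $\hat H(x,p)=H(x,-p)$, and conversely.

For $(w,v)\in\partial H(x,p)$, inequalities (2) and (3), applied at $(x,p)$ and at the origin, give

$$H(x,p)-p\cdot v\le H(x,0)\le 0\le H(0,p)\le H(x,p)-x\cdot w.\tag{7}$$

In particular, $H$ is finite wherever $\partial H$ is nonempty.

Note also that, when $(x,p)\in U\times V$, inequality (2) is strict for every $p'\ne p$, whether or not $p'\in V$. Indeed, equality would make $H(x,\cdot)$ affine on the segment from $p$ to $p'$, and an initial piece of that segment lies in $V$. Likewise, (3) is strict for every $x'\ne x$.

**Proposition 2.1.** If $z_1=(x_1,p_1)$ and $z_2=(x_2,p_2)$ solve (4) over an interval of positive length, then $h=(x_1-x_2)\cdot(p_1-p_2)$ is nondecreasing. If $h$ is constant and $z_1$ stays in $U\times V$, then $z_1=z_2$.

**Proof.** For almost every $t$, (2) and (3) yield

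$$H(x_1,p_1)+(p_2-p_1)\cdot\dot x_1\le H(x_1,p_2)\le H(x_2,p_2)-(x_1-x_2)\cdot\dot p_2,$$

$$H(x_2,p_2)+(p_1-p_2)\cdot\dot x_2\le H(x_2,p_1)\le H(x_1,p_1)-(x_2-x_1)\cdot\dot p_1.$$

Adding the two lines gives $\dot h\ge0$. If $z_1(t)\in U\times V$ and $z_2(t)\ne z_1(t)$, the first or the last of the four inequalities is strict, so that $\dot h(t)>0$. The second assertion follows. ∎

**Corollary 2.1.** Let $z_1$ and $z_2$ be distinct stable solutions starting at $(a_1,b_1)$ and $(a_2,b_2)$, and suppose that $z_1$ stays in $U\times V$. Then

$$(a_1-a_2)\cdot(b_1-b_2)<0.\tag{8}$$

In particular, $a_1\ne a_2$ and $b_1\ne b_2$.

**Proof.** The function $h$ is nondecreasing, nonconstant, and tends to $0$. ∎

**Corollary 2.2.** One has $K_+\cap K_-=\{(0,0)\}$.

**Proof.** The zero solution puts the origin in both sets. Through any point of both sets there passes a solution $z_2$ over the whole line which tends to the origin in both directions. Take $z_1=0$. Then $h$ is nondecreasing with limit $0$ at both ends, hence constant, and so $z_2=0$. ∎

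## 3. Reduction to a Perturbed Linear System

Fix a closed ball $B=\{z\mid |z|\le r\}\subset U\times V$ with $r>0$. Write (4) as $\dot z\in F(z)$, where

$$F(z)=\{(v,-w)\mid (w,v)\in\partial H(z)\}.$$

We use two standard facts. A finite concave–convex function on a product of open convex sets is Lipschitz on compact subsets (Ref. 12, Theorem 35.1). A convex function has a subgradient at any point near which it is finite (Ref. 12, Theorems 7.2 and 23.4).

It follows that $F$ is bounded on $B$, with nonempty convex values. Its graph over $B$ is closed, because $H$ is continuous on $U\times V$ and, by convexity, it suffices to test (2) and (3) on $V$ and $U$. Set

$$\mu=r+\max\{|u|\mid u\in F(z),\ z\in B\}.$$

The function

$$\gamma(x,p)=H(0,p)-H(x,0)$$

is convex, with values in $[0,+\infty]$. On $B$, it is continuous and vanishes only at the origin. By (7),

$$p\cdot v-x\cdot w\ge\gamma(x,p)\qquad\text{if }(w,v)\in\partial H(x,p).\tag{9}$$

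Let $\pi$ be the radial retraction onto $B$. Thus $\pi z=\lambda z$, where $\lambda=1$ on $B$ and $\lambda=r/|z|$ elsewhere. Let $S(x,p)=(-x,p)$, and put

$$G(z)=F(\pi z)-S\pi z.\tag{10}$$

The multifunction $G$ has a closed graph and nonempty convex values, and it is bounded by $\mu$ on all of $R^{2n}$. The *truncated system* is

$$\dot z\in Sz+G(z)\qquad\text{a.e.}\tag{11}$$

It agrees with (4) on $B$. In coordinates, it reads

$$\dot x=v-(1-\lambda)x,\qquad \dot p=-w+(1-\lambda)p,\qquad (w,v)\in\partial H(\lambda x,\lambda p).$$

The point of this choice is that the two added terms cancel in the derivative of $x\cdot p$.

For $0<\rho\le r$, define

$$\epsilon(\rho)=\frac{\rho}{2\mu}\,\min\{\gamma(z)\mid \rho/2\le|z|\le r\}>0.$$

**Proposition 3.1.** Let $z$ solve either (4) or (11) over $[0,+\infty)$, and suppose that $q(t)=x(t)\cdot p(t)$ is bounded above. Then $z(t)\to0$. If, in addition, $-q(0)<\epsilon(\rho)$ for some $\rho\in(0,r]$, then

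$$-q(t)<\epsilon(\rho)\quad\text{and}\quad|z(t)|<\rho\qquad\text{for all }t\ge0.$$

**Proof.** For (4), inequality (9) and the convexity of $\gamma$ give $\dot q\ge\gamma(z)\ge\gamma(\pi z)$. For (11), inequality (9) at the point $\lambda z$ gives $\dot q=p\cdot v-x\cdot w\ge\gamma(\lambda z)/\lambda$. In both cases, therefore,

$$\dot q\ge\gamma(\pi z)\ge0\qquad\text{a.e.},$$

and $q$ has a finite limit $q_\infty$.

Let $0<\rho\le r$, and suppose that $|z(t)|\ge\rho$. The speed of $z$ in $B$ is at most $\mu$, so $|z|$ needs a time at least $\rho/(2\mu)$ to fall from $\rho$ to $\rho/2$. Hence $\rho/2\le|\pi z|\le r$ throughout $[t,t+\rho/(2\mu)]$. Integrating $\dot q$ over this interval, we see that

$$|z(t)|\ge\rho\quad\text{implies}\quad q_\infty-q(t)\ge\epsilon(\rho).\tag{12}$$

The last inequality fails for large $t$, and $\rho$ is arbitrary. Thus $z(t)\to0$ and $q_\infty=0$. If $-q(0)<\epsilon(\rho)$, then $-q(t)<\epsilon(\rho)$ for all $t\geq 0$, and (12) gives $|z(t)|<\rho$. ∎

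**Proposition 3.2.** For every $a\in R^n$, system (11) has a solution over $[0,+\infty)$ with

$$x(0)=a,\qquad |x(t)|\le|a|+\mu,\qquad |p(t)|\le\mu.\tag{13}$$

**Proof.** For each positive integer $j$, take a smooth, locally finite partition of unity $(\varphi_i)$ on $R^{2n}$ whose supports have diameter less than $1/j$. Choose $\zeta_i$ in the support of $\varphi_i$ and $u_i\in G(\zeta_i)$, and let

$$G_j=(X_j,P_j)=\sum_i\varphi_iu_i.$$

Then $G_j$ is smooth and bounded by $\mu$. Each value $G_j(z)$ is a convex combination of values of $G$ at points within $1/j$ of $z$.

The equation $\dot z=Sz+G_j(z)$ has a unique solution $z^b$ over $[0,+\infty)$ starting at $(a,b)$, and $z^b(s)$ depends continuously on $b$. The mapping

$$b\mapsto-\int_0^{+\infty}e^{-s}P_j(z^b(s))\,ds$$

is continuous by dominated convergence, and it sends the ball $|b|\le\mu$ into itself. By Brouwer's theorem, it has a fixed point. For the corresponding solution $z_j=(x_j,p_j)$, variation of constants gives

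$$x_j(t)=e^{-t}a+\int_0^te^{s-t}X_j(z_j(s))\,ds,\qquad p_j(t)=-\int_t^{+\infty}e^{t-s}P_j(z_j(s))\,ds.$$

Thus $z_j$ satisfies (13), and the $z_j$ have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to a Lipschitz arc $z$ satisfying (13).

It remains to check (11) at a time $t$ where $\dot z(t)$ exists. Given $\eta>0$, let $C$ be the closed convex set of points within distance $\eta$ of $G(z(t))$. Since $G$ is bounded and has a closed graph, $G(\zeta)\subset C$ for all $\zeta$ near $z(t)$. For small $\tau>0$ and large $j$ in the subsequence, we therefore have $G_j(z_j(s))\in C$ on $[t,t+\tau]$. Averaging over this interval gives

$$\frac1\tau\Big[z_j(t+\tau)-z_j(t)-\int_t^{t+\tau}Sz_j(s)\,ds\Big]\in C.$$

Let $j\to\infty$, then $\tau\to0$, then $\eta\to0$. The result is $\dot z(t)-Sz(t)\in G(z(t))$. ∎

**Corollary 3.1.** There is a $\delta\in(0,r]$ with the following property. For each $a$ with $|a|<\delta$, some stable solution of (4) has $x(0)=a$ and stays in $B$. For each $b$ with $|b|<\delta$, some stable solution has $p(0)=b$ and stays in $B$.

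**Proof.** Let $|a|<\epsilon(r)/\mu$. The solution in Proposition 3.2 is bounded and has $-q(0)\le\mu|a|<\epsilon(r)$. By Proposition 3.1, it tends to the origin and stays in $B$, where (11) coincides with (4). The assertion about $b$ follows by exchange. ∎

## 4. Saddle Point Behavior and Optimality

**Proof of Theorem 1.1.** The first assertion is Corollary 2.2. By reversal, it is enough to prove (a) and (b) for $K_+$.

Let $W$ be the open ball of radius $\delta$ about the origin of $R^n$. By Corollaries 2.1 and 3.1, each $a\in W$ is the value $x(0)$ of exactly one stable solution, and this solution stays in $B$. Denote its value $p(0)$ by $k(a)$. In the same way, each $b\in W$ is the value $p(0)$ of exactly one stable solution, whose value $x(0)$ we denote by $l(b)$.

We claim that $k$ is continuous at every $a\in W$ for which $b=k(a)$ lies in $W$. If not, then, since $k$ is bounded, there are points $a_j\to a$ with $k(a_j)\to b'\ne b$. Choose $c\in W$ strictly between $b$ and $b'$ on the segment joining them. Comparing with the point $(l(c),c)$ of $K_+$ by Corollary 2.1, we get

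$$(a-l(c))\cdot(b-c)<0,\qquad (a-l(c))\cdot(b'-c)=\lim_{j\to\infty}\,(a_j-l(c))\cdot(k(a_j)-c)\le0.$$

This is impossible, because $b'-c$ is a negative multiple of $b-c$. By exchange, $l$ is continuous at every $b\in W$ with $l(b)\in W$.

Now take any $\rho\in(0,\delta]$, and put

$$N=\{(a,b)\in K_+\mid -a\cdot b<\epsilon(\rho)\}.\tag{14}$$

This set contains the origin. By Proposition 3.1, it lies in the ball $|z|<\rho$, and hence in $W\times W$. Its two projections are therefore

$$U_+=\{a\in W\mid -a\cdot k(a)<\epsilon(\rho)\},\qquad V_+=\{b\in W\mid -l(b)\cdot b<\epsilon(\rho)\}.$$

By the claim, $k:W\to R^n$ is continuous at each point of $U_+$, and $l:W\to R^n$ is continuous at each point of $V_+$. Consequently, $U_+$ and $V_+$ are open, and they are as small as we please when $\rho$ is small.

A point of $K_+$ with first component $a\in U_+$ must be $(a,k(a))$, so $K_+\cap(U_+\times V_+)=N$. This set is the graph of $k:U_+\to V_+$, whose inverse is $l$. This proves (a).

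The stable solution starting at a point of $N$ is unique, as noted above. It remains in $K_+$ because (4) is autonomous, and hence it remains in $N$ by Proposition 3.1. Any other solution from that point is not stable, so $x\cdot p$ is unbounded above along it, again by Proposition 3.1. Since $x\cdot p$ is nondecreasing, it tends to $+\infty$. This proves (b). ∎

**Proof of Theorem 1.2.** The argument is the classical verification by convexity. From (1) and biconjugation (Ref. 12, Theorem 12.2), we have

$$L(x,v)=\sup\{p\cdot v-H(x,p)\mid p\in R^n\}.\tag{15}$$

We use only this relation between $L$ and $H$. By (5), it holds also between $M$ and $\tilde H$. Exchange and reversal thus reduce the theorem to the assertions about $f_+$.

Write $I(y)=\int_0^{+\infty}L(y,\dot y)\,dt$, and let $y$ be an arc with $I(y)<+\infty$. By (2) and (15), $L(x,\dot x)=p\cdot\dot x-H(x,p)$ almost everywhere. Hence, by (15) and (3),

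$$L(y,\dot y)\ge p\cdot\dot y-H(y,p)\ge L(x,\dot x)+\frac{d}{dt}\big[p\cdot(y-x)\big]\qquad\text{a.e.}\tag{16}$$

Also, $L(y,\dot y)\ge\gamma(y,0)\ge\gamma(\pi(y,0))$, which is bounded away from zero where $|y|\ge r$. There are thus times $T_j\to+\infty$ with $|y(T_j)|<r$. Integrating (16) over $[0,T_j]$ and using $(x(T_j),p(T_j))\to0$, we obtain

$$I(y)\ge I(x)-b\cdot(y(0)-a).\tag{17}$$

The choice $y=0$, for which $I(y)=0$, shows that $I(x)$ is finite. Then (17) gives $f_+(a)=I(x)$ and $-b\in\partial f_+(a)$.

If $a\in U_+$, then $b=k(a)$ and $(x,p)$ stays in $B$. The second inequality in (16) is then strict almost everywhere on the set where $y\ne x$. Thus (17) is strict unless $y=x$, and the minimizing arc is unique. Finally, for $a'\in U_+$, the subgradient inequalities at $a$ and $a'$ give

$$0\le f_+(a')-f_+(a)+k(a)\cdot(a'-a)\le(k(a)-k(a'))\cdot(a'-a).$$

Since $k$ is continuous at $a$, it follows that $\nabla f_+(a)=-k(a)=-b$. ∎
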